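# A Short Proof of the Error Bound for Window-Based Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Koriche's model of bias windowing bounds the training error of a greedy rule learner in terms of the optimal error, a logarithmic factor and an overlap penalty. Its published proof combines set-cover pricing with approximate inclusion-exclusion. We derive the bound from three counting inequalities, obtained by splitting the sample along one ground atom. The printed constants are kept whenever some rule covers at least three positive examples. Below this threshold the printed statement is false in general, and we prove it with the logarithmic factor replaced by 1.

## 1 INTRODUCTION

A covering algorithm that learns from noisy data faces two competing demands. It should add rules in order to explain the positive examples, but each new rule may also cover negative ones. For arbitrary set systems, minimizing the total number of mistakes is the positive-negative partial set cover problem, which is hard even to approximate [5].

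Greedy learners for such problems are commonly analyzed by way of weighted set cover, as in the work of Zhang, Mathew and Juba on $k$-DNF abduction [8]. In the relational setting, Koriche [3, Theorem 4] compares the greedy hypothesis $G$ with any optimal hypothesis $H$ of a bias window, and states that

$$d(G,E)\;\le\;\ln(\alpha)\left(d(H,E)+\beta^{\,1/(\sqrt{|H|}\,\log|H|)}\right).\tag{1}$$

Here $d$ is the error on the sample $E$, $\alpha$ is the largest number of positives covered by a rule, and $\beta$ measures the negatives shared by two rules. The proof in [3], the only one we know, completes both hypotheses with artificial sets and prices the positives as in Chvátal's analysis [1]. It then appeals to the approximate inclusion-exclusion of Linial and Nisan [4] to control overlaps, and ends with an unspecified constant in the exponent.

Our starting point is that a bias window is not an arbitrary set system. It contains a ground atom and its negation, and these two rules divide the sample between them. This makes both pricing and inclusion-exclusion unnecessary. We give three results:

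- A short proof of (1) for all $\alpha\ge3$ and all $|H|\ge2$, that is, all sizes for which the exponent is defined. It also covers $\alpha=2$ when $|H|\ge3$. For $\alpha\le2$ in general, it gives (1) with the factor 1.
- A supplement for $|H|\le1$, where the exponent is undefined. Here the bound holds with the same factors and no penalty.
- Counterexamples to (1) for $\alpha=1$ and for $\alpha=|H|=2$, which show that a correction is unavoidable.

Section 2 fixes the setting and Section 3 contains the whole proof of the theorem. The supplement and the counterexamples occupy Sections 4 and 5. Section 6 discusses what the proof says about the bound.

## 2 BIAS WINDOWS

We recall the definitions of [3], first for the language and then for the learner.

### 2.1 Basic Terminology

Fix finite sets of predicates and constants. An *example* is a set of ground atoms, regarded as the true ones, together with a positive or negative label. A *rule* is a set of literals, that is, of atoms or negated atoms. It *covers* an example if some substitution of constants for its variables makes all its literals true. In particular, the empty rule covers everything. A *hypothesis* is a set of rules, and it classifies as positive exactly the examples covered by one of them.

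A *bias window* $[x,k]$ is given by two positive integers. Its rules, the *$xk$-rules*, have at most $x$ variables and at most $k$ literals. The hypotheses made of such rules form the space $\mathcal H_{xk}$.

For a set $F$ of examples, $P(F)$ and $N(F)$ denote its positives and negatives, and $P(R,F)$ and $N(R,F)$ denote those covered by a rule $R$. The error $d(H,E)$ is the fraction of a nonempty sample $E$ that $H$ misclassifies.

**Definition 1.** *The* positive cost *and the* negative cost *of the window on $E$ are*

$$\alpha=\max_R|P(R,E)|,\qquad\beta=\max_{R\ne R'}\frac{|N(R,E)\cap N(R',E)|}{|E|},$$

*where $R$ and $R'$ range over all $xk$-rules.*

Formula (1) uses both $\ln$ and $\log$, and we take the latter in base 2. Section 5 settles the reading in which both are natural.

### 2.2 Greedy Induction

Figure 1 restates the learner. A quotient with denominator zero counts as $+\infty$, and ties that survive step 3 are resolved arbitrarily. The mistakes of the returned hypothesis are the negatives that were removed from $F$ and the positives that remain in it.

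> **Input:** a sample $E$ and a window $[x,k]$.
>
> 1. Start with $G=\varnothing$ and $F=E$.
> 2. If $F$ has no positive, return $G$.
> 3. Among the $xk$-rules of least quotient $|N(R,F)|/|P(R,F)|$, select one with the largest $|P(R,F)|$.
> 4. If its quotient is at least 1, return $G$.
> 5. Otherwise accept it: add it to $G$, remove from $F$ the examples it covers, and go to step 2.

**Figure 1:** The algorithm $\mathrm{LEARN}(E,x,k)$ of [3]

We assume that the vocabulary has a ground atom and that $\alpha\ge1$. Otherwise all examples have the same set of atoms, or no rule covers a positive, and in both cases $G$ is plainly optimal.

## 3 WINDOW-BASED LEARNING

From now on, $G$ is the output of $\mathrm{LEARN}(E,x,k)$. We first bound its error in three ways. The argument includes two familiar observations: a rule of precision above one half lowers the error (see [2] for background), and covering is exact on consistent data (as for decision lists [6]).

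**Proposition 2.** *For every $H\in\mathcal H_{xk}$,*

$$d(G,E)\le\min\left\{\tfrac12,\;2\beta,\;2\alpha\,d(H,E)\right\}.$$

*Proof.* Write $P=P(E)$ and $N=N(E)$, and let $g$ be the number of mistakes of $G$. Fix a ground atom $A$. Every example is covered by exactly one of the $xk$-rules $\{A\}$ and $\{\neg A\}$.

*First bound.* The empty hypothesis makes $|P|$ mistakes and each accepted rule lowers the count, so $g\le|P|$. When the algorithm stops, neither $\{A\}$ nor $\{\neg A\}$ covers more remaining positives than remaining negatives. Hence $|P(F)|\le|N(F)|$, and

$$g=|N|-|N(F)|+|P(F)|\le|N|.$$

Adding the two estimates gives $2g\le|E|$.

*Second bound.* One of the two rules covers at least half of $N$. Replace an argument of its literal by a variable or, if it has no argument, delete the literal. The result is a different $xk$-rule that still covers these negatives. Thus $g\le|N|\le2\beta|E|$.

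*Third bound.* Each of the two rules covers at most $\alpha$ positives, so $g\le|P|\le2\alpha$. This suffices if $H$ makes at least one mistake. If it makes none, every remaining positive is covered by a rule of $H$ with quotient 0. The algorithm then accepts rules of quotient 0 until no positive remains, and $g=0$. □

Note that the empty rule is needed only if no ground atom has an argument.

To state the theorem, define $\ell(y)=\ln y$ for integers $y\ge3$, and $\ell(y)=1$ for integers $y\le2$. The hypothesis $H$ need not be optimal.

**Theorem 3.** *Let $H\in\mathcal H_{xk}$ have $h\ge2$ rules, and let $\theta=1/(\sqrt h\,\log h)$. Then*

$$d(G,E)\le\ell(\alpha)\left(d(H,E)+\beta^{\theta}\right).$$

*In particular, (1) holds whenever $\alpha\ge3$. It also holds when $\alpha=2$ and $h\ge3$.*

*Proof.* Let $\delta=d(G,E)$. Since $0<\theta\le1/\sqrt2$, the first two bounds of Proposition 2 give

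$$\delta=\delta^{\theta}\,\delta^{1-\theta}\le(2\beta)^{\theta}\left(\tfrac12\right)^{1-\theta}=2^{2\theta-1}\beta^{\theta}.$$

Together with the third bound, this yields

$$d(H,E)+\beta^{\theta}\ge\kappa\,\delta,\qquad\text{where }\ \kappa=\frac1{2\alpha}+2^{1-2\theta}.$$

It remains to check that $\kappa\,\ell(\alpha)\ge1$. As $2^{1-2\theta}\ge2^{1-\sqrt2}>3/4$, we have the following lower bounds.

| | $\alpha\le2$ | $\alpha=3$ | $\alpha\ge4$ |
|---|---|---|---|
| $\kappa$ | $1$ | $11/12$ | $3/4$ |
| $\ell(\alpha)$ | $1$ | $12/11$ | $4/3$ |

Each column has product 1. Finally, if $\alpha=2$ and $h\ge3$, then $\theta<0.365$, so $\kappa>\frac14+2^{0.27}>1.45>1/\ln2$. □

## 4 SINGLE RULES

Formula (1) is undefined for $|H|\le1$. One may still read its exponent as $+\infty$ at $|H|=1$, so that the penalty vanishes. The next result covers this reading and is not used in Theorem 3. Its case $z\ge3$ is the textbook estimate for greedy set cover [1, 7]. The other cases use integrality and the tie-breaking rule to avoid the usual factor $1+\ln\alpha$.

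**Proposition 4.** *If $H\in\mathcal H_{xk}$ has at most one rule, then $d(G,E)\le\ell(\alpha)\,d(H,E)$.*

*Proof.* For each set $F$ reached by the algorithm, let $c(F)$ count the mistakes of the final hypothesis $G$ on $F$. Earlier rules cover nothing in $F$ and later ones lower the error, so

$$c(F)\le|P(F)|.\tag{2}$$

This settles $H=\varnothing$. Now let $H=\{R\}$, where $R$ misses $u$ positives and covers $n$ negatives of $E$. We show by induction on $|F|$ that

$$c(F)-u\le n\,\ell(y),\qquad\text{where }y=|P(F)|-u.$$

At $F=E$ we have $y\le\alpha$, so this gives $c(E)\le\ell(\alpha)(u+n)$, as required.

If $y\le n$, the claim follows from (2). Suppose $y>n$. In $F$, the rule $R$ covers at least $y$ positives and at most $n$ negatives. The selected rule therefore has quotient at most $n/y<1$ and is accepted. Say it removes $\nu$ negatives and $y-z$ positives, leaving $F'$. Then $|P(F')|-u=z$, $c(F)=\nu+c(F')$, and

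$$\nu\le n(1-z/y).\tag{3}$$

If $z>0$, then (3) is strict, since otherwise $R$ would also have least quotient and would win the tie.

- If $z\le0$, then (2) and (3) give $c(F)-u\le\nu+z\le n+z(1-n/y)\le n$.
- If $z\ge3$, induction gives $c(F)-u\le n(1-z/y)+n\ln z\le n\ln y$, because $1-t\le-\ln t$ for $t>0$.
- If $z\in\{1,2\}$, then $\nu\le n-1$, while (2) and induction give $c(F')-u\le\min\{z,n\}$. So $c(F)-u\le n$ unless $\nu=n-1$, $z=2$ and $n\ge2$. In that event the strict form of (3) gives $y>2n\ge4$, and $c(F)-u\le n+1\le n\ln5\le n\ln y$. □

## 5 COUNTEREXAMPLES

Both examples use the window $[1,1]$, unary predicates and a single constant $a$. Since $p(X)$ and $p(a)$ cover the same examples, we write $p$ for either. By Proposition 2, if $G$ makes a mistake, then any hypothesis with exactly one mistake is optimal.

**Example 5.** Take the positives $\{p\},\{q\}$ and the negatives $\varnothing,\{p,q\}$. Each literal covers one positive and one negative, and the empty rule covers two of each. Hence $G=\varnothing$, $\alpha=2$ and $\beta=1/4$. The two-rule hypothesis $p\vee q$ makes one mistake and is optimal. Yet

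$$d(G,E)=\tfrac12>0.44>\ln2\left(\tfrac14+4^{-1/\sqrt2}\right).$$

Thus (1) fails for $\alpha=|H|=2$. If we delete one positive, or forbid the empty rule, then $\alpha=1$. The right side of (1) becomes zero, while $G$ still makes a mistake.

We next consider reading $\log$ as $\ln$. For $h\ge3$ the exponent remains below $1/\sqrt2$, so the main inequality of Theorem 3 holds with the same proof. For $h=2$ the exponent becomes $1/(\sqrt2\ln2)>1$, and the statement is then false for arbitrarily large $\alpha$.

**Example 6.** Take the positives $S\cup\{p\}$ and $S\cup\{q\}$ for all nonempty $S\subseteq\{s_1,\dots,s_t\}$, and the negatives $\{p,q\},\{s_1\},\dots,\{s_t\}$.

Suppose that only rules $s_i$ have been accepted so far and that $r\ge1$ of them are unused. There remain $2^{r+1}-2$ positives and $r+1$ negatives. An unused $s_i$ has quotient $2^{-r}$. Its negation, and each of $p,q,\neg p,\neg q$, covers at least one remaining negative and fewer than $2^r$ remaining positives. Every other rule covers all the remaining examples or none, so its quotient also exceeds $2^{-r}$.

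The algorithm therefore accepts all the $s_i$ and makes $t$ mistakes, whereas $p\vee q$ makes one. We have $\alpha<2^{t+1}$, $\beta\le(t+1)/|E|$ and $|E|\ge2^t$. With any fixed exponent $\theta>1$, inequality (1) would give

$$t\le(t+1)\ln2\left(1+(t+1)^{\theta}\,2^{-t(\theta-1)}\right),$$

which is false for large $t$ because $\ln2<1$.

## 6 CONCLUSION

The error bound for window-based learning follows from two properties of the learner: it does at least as well as either constant classifier, and it is exact when the window contains a consistent hypothesis. Any learner with these properties satisfies Theorem 3.

The proof also shows a limit of the guarantee. The negative cost is always at least half the proportion of negatives, so it cannot be small on a balanced sample. For $|H|\ge3$ the penalty alone bounds the error, since Proposition 2 gives $d(G,E)\le\sqrt\beta\le\beta^\theta$. Our argument relies on negated literals and on $\beta$ ranging over the whole window, as in [3]. It does not address languages without negation, or overlaps measured only among the rules of $H$.

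## REFERENCES

[1] V. Chvátal, 'A greedy heuristic for the set-covering problem', *Mathematics of Operations Research*, **4**(3), 233–235, (1979).

[2] J. Fürnkranz and P. A. Flach, 'ROC 'n' rule learning: towards a better understanding of covering algorithms', *Machine Learning*, **58**(1), 39–77, (2005).

[3] F. Koriche, 'Bias windowing for relational learning', in *Proceedings of the 16th European Conference on Artificial Intelligence*, pp. 495–499, (2004).

[4] N. Linial and N. Nisan, 'Approximate inclusion-exclusion', *Combinatorica*, **10**, 349–365, (1990).

[5] P. Miettinen, 'On the positive-negative partial set cover problem', *Information Processing Letters*, **108**(4), 219–221, (2008).

[6] R. L. Rivest, 'Learning decision lists', *Machine Learning*, **2**(3), 229–246, (1987).

[7] N. E. Young, 'Greedy set-cover algorithms', in *Encyclopedia of Algorithms*, Springer, (2008).

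[8] M. Zhang, T. Mathew, and B. Juba, 'An improved algorithm for learning to perform exception-tolerant abduction', in *Proceedings of the 31st AAAI Conference on Artificial Intelligence*, (2017).
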